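\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\blacksquare$\par\medskip}

\newcommand{\F}[1]{{GF(#1)}}
\newcommand{\Rk}{\operatorname{Rk}}
\newcommand{\Nul}{\operatorname{Nul}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Unbounded gaps between minimum distance\\ and covering radius in rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study how small the covering radius $\rho$ of a code of $n\times n$ matrices over $\F{q}$ can be, compared with its minimum rank distance $d$. Gabidulin codes have $d-\rho=1$, and the largest gap we have found in the literature is $2$. We show that the gap is unbounded over every finite field, even for asymptotically good codes. For every $g\ge2$ and all large multiples $n$ of $g$, there are codes with $\rho\le d-g$, of rate tending to $1/(9g^4)$ and relative distance at least $1-1/(9g^2)$. We also show that the least covering radius of a code with $d\ge n-1$ is $n-\Theta(\sqrt n)$. At this distance, the inequalities which exclude perfect codes therefore give the right order for $n-\rho$. When $n=s(s+1)$ with $s\ge17$ prime, our codes have $q^n$ words, distance at least $n-1$, and exactly the least covering radius possible for $q^n$ words. The constructions are randomized, and the codes are in general neither linear nor MRD.
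\end{abstract}

\section{Introduction}

Codes in rank metric go back to Delsarte \cite{Del} and Gabidulin \cite{Gab}, who proved the Singleton bound for this metric and constructed codes attaining it, the MRD-codes. None of the nontrivial codes in this metric is perfect \cite{Chen,Loi}. Loidreau's proof \cite{Loi} confronts the Singleton bound with the volume of balls. He then measures how close MRD-codes come to being perfect, through the proportion of the space that their packing fills, and finds that square matrices are the most favourable case.

A second measure is the covering radius $\rho$. A perfect code of minimum distance $d$ would have $\rho=(d-1)/2$, and Loidreau's argument gives a lower bound on $\rho$. For $n\times n$ matrices it takes the form
\begin{equation}\label{Eq:Intro}
\rho\ \ge\ n-\sqrt{n(n-d+1)+1}.
\end{equation}
In the other direction, the greedy procedure behind the Varshamov--Gilbert bound of \cite{Loi} stops at a code with $\rho\le d-1$. We ask which of these two estimates is nearer to the truth.

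The known codes stay close to the second one. Gabidulin codes have $\rho=d-1$, see Gadouleau and Yan \cite{GY}. Byrne and Ravagnani \cite{BR} introduced the \emph{maximality degree}, which equals $d-\rho$ for a maximal code, and gave a binary $4\times4$ MRD-code for which it is $2$. The semifield plane of order $64$ of Allen and Sheekey \cite{AS} gives binary $6\times6$ codes with the same gap. Gruica, Ravagnani, Sheekey and Zullo \cite{GRSZ} related the case $d=n$ to evasive subspaces and derived lower bounds on $\rho$. Recently Marino, Neri and Vallefuoco \cite{MNV} determined the covering radius of several classes of one-dimensional linear codes. We know of no earlier code of square matrices with $d-\rho\ge3$.

There is a reason for this. Codes with a small covering radius are easy to obtain at random, but their minimum distance is then too small. Algebraic codes have a large minimum distance, but the argument which proves it usually applies also to a larger code of distance $d-1$, and this forces $\rho\ge d-1$. Our codes have an algebraic part, which guarantees the distance whatever the remaining part is. The remaining part is drawn independently for each codeword, and it provides the covering.

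After some preliminaries, we prove (\ref{Eq:Intro}) in section \ref{Sec:Lower}. This inequality is standard and serves as our benchmark.

In section \ref{Sec:Rate} we use block triangular matrices with Gabidulin codewords on the diagonal. For every $q$, every $g\ge2$ and all large multiples $n$ of $g$, we obtain codes with $\rho\le d-g$ whose rate and relative distance are bounded below in terms of $g$ alone. For $g\ge5$ and $n=9g^3$, the same construction gives $d=n$ and $\rho\le n-g$.

In section \ref{Sec:Top} we perturb the multiplication of $\F{q^n}$ by maps with values in a subfield. This costs at most $1$ in minimum distance. For every $q$ and every large $n$, it leads to codes with $d\ge n-1$ and $\rho\le n-\sqrt n/3$. When $n=s(s+1)$ with $s\ge17$ prime, it gives $\rho=n-\lfloor\sqrt n\rfloor$. Thus for $d=n-1$ the square root in (\ref{Eq:Intro}) cannot be reduced by more than a factor $\sqrt2+o(1)$ along these lengths.

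All these codes are obtained by random choices, and they are in general nonlinear.

\section{Covering radius in rank metric}

Throughout, $q$ is a prime power. We identify vectors of length $n$ over $\F{q^n}$ with $n\times n$ matrices over $\F{q}$, and with $\F{q}$-linear maps from $\F{q^n}$ to itself. The distance between $X$ and $Y$ is $\Rk(X-Y)$. We write $\Nul(Y)$ for the dimension over $\F{q}$ of the kernel of $Y$. As in \cite{Loi}, an $(n,M,d)_r$-code over $\F{q^n}$ is a set of $M\ge2$ such matrices with minimum distance $d$. Its rate is $(\log_qM)/n^2$ and its relative distance is $d/n$.

\begin{defi}
The covering radius of a code $\C$ is
\[
\rho=\max_X\ \min_{c\in\C}\Rk(X-c).
\]
We denote by $\rho_q(n,d)$ the least covering radius of a code of $n\times n$ matrices over $\F{q}$ with minimum distance at least $d$.
\end{defi}

Thus $\rho\le n-j$ means that for every $X$ some codeword $c$ satisfies $\Nul(X-c)\ge j$. Once $j$ is fixed, we say that such a codeword \emph{covers} $X$.

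\subsection{Gabidulin codes}

For $1\le k\le s$, the Gabidulin code of dimension $k$ over $\F{q^s}$ consists of the $q^{ks}$ maps
\[
v\longmapsto a_0v+a_1v^q+\dots+a_{k-1}v^{q^{k-1}},\qquad a_i\in\F{q^s}.
\]
Counting roots shows that a nonzero codeword has nullity at most $k-1$. Consequently, any prescribed values at $k$ vectors independent over $\F{q}$ are taken by exactly one codeword.

\subsection{Two probabilistic lemmas}

The first lemma is the usual union bound for random coverings, see \cite{CHLL}.

\begin{lemma}\label{Lem:Union}
Let $\C$ be a random code of $n\times n$ matrices. Suppose that every matrix $X$ is left uncovered with probability at most $(1-p)^L$, where $0<p\le1$ and $L$ may depend on $X$, and $Lp\ge n^2\ln q$. Then some outcome of $\C$ covers all matrices.
\end{lemma}

\begin{proof}
There are $q^{n^2}$ matrices, and $(1-p)^L<e^{-Lp}\le q^{-n^2}$.
\end{proof}

The second lemma deals with matrices which are far from block triangular.

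\begin{lemma}\label{Lem:Corner}
Let
\[
Y=\begin{pmatrix}Y_{11}&Y_{12}\\ Y_{21}&Y_{22}\end{pmatrix},
\]
where $Y_{11}$ and $Y_{22}$ are square of sizes $n_1$ and $n_2$. Suppose that $Y_{12}$ is uniformly random, that the other blocks are fixed, and that $\Rk(Y_{21})\ge j$. Then $\Nul(Y)\ge j$ with probability at least $q^{-j^2}$.
\end{lemma}

\begin{proof}
Let $N$ be the kernel of $(Y_{21}\ Y_{22})$, and let $\pi$ be the projection on the last $n_2$ coordinates. We have $\dim N\ge n_1\ge j$. The space $\pi(N)$ is the inverse image under $Y_{22}$ of the column space of $Y_{21}$. Since $Y_{22}$ is square, its dimension is at least $j$.

Choose $v_1,\dots,v_j\in N$ with independent projections, and a complement $S$ of the span of these projections in $\F{q}^{n_2}$. Extend to an independent family $v_1,\dots,v_{n_1}$ in $N$. After subtracting combinations of $v_1,\dots,v_j$, we may assume that $\pi(v_i)\in S$ for $i>j$. All the vectors $Yv_i$ lie in $E=\F{q}^{n_1}\oplus0$.

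Condition on the restriction of $Y_{12}$ to $S$. This fixes $Yv_i$ for $i>j$, and we choose a subspace $W$ of $E$ of dimension $n_1-j$ containing these vectors. The vectors $Yv_1,\dots,Yv_j$ are still independent and uniform in $E$, so they all fall in $W$ with probability $q^{-j^2}$. In that event $Y$ maps a space of dimension $n_1$ into $W$, and $\Nul(Y)\ge j$.
\end{proof}

\section{Lower bounds and perfect codes}\label{Sec:Lower}

The next proposition is the sphere-covering bound \cite{GY}, combined with the Singleton bound as in \cite{Loi}.

\begin{prop}\label{Prop:Lower}
Let $\C$ be an $(n,M,d)_r$-code over $\F{q^n}$ with covering radius $\rho$. If $M\le q^e$ for an integer $e$, then $(n-\rho)^2\le e+1$. In particular (\ref{Eq:Intro}) holds.
\end{prop}

\begin{proof}
The rows of a matrix of rank at most $\rho$ lie in a subspace of dimension $\rho$. The number of such subspaces is at most $q^{\rho(n-\rho)}\prod_{i\ge1}(1-q^{-i})^{-1}<4q^{\rho(n-\rho)}$. Hence the volume of a ball of radius $\rho$ satisfies
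\[
\mathcal{B}_\rho<4q^{\rho(n-\rho)+n\rho}=4q^{n^2-(n-\rho)^2}.
\]
From $M\mathcal{B}_\rho\ge q^{n^2}$ we get $q^{(n-\rho)^2}<4M\le q^{e+2}$. The Singleton bound \cite{Del,Gab} allows us to take $e=n(n-d+1)$.
\end{proof}

For a perfect code, with $d=2t+1$ and $\rho=t$, inequality (\ref{Eq:Intro}) reduces to $t^2\le1$. The remaining case $t=1$ is the one treated separately in \cite{Loi}.

\begin{remark}
If $\C$ is properly contained in a code of minimum distance $d'$, then $\rho\ge d'$. A Gabidulin code of distance $d\ge2$ is properly contained in one of distance $d-1$, so all its subcodes have $\rho\ge d-1$. A large gap thus requires that no word can be added to the code without a large loss in distance.
\end{remark}

\section{Codes of positive rate}\label{Sec:Rate}

The result of this section is the following.

\begin{theorem}\label{Theo:Rate}
Let $g\ge2$, $k\ge1$ and $s\ge1$ be integers, and let $n=gs$. Suppose that
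\begin{equation}\label{Eq:CondRate}
q^{\,ks-8g^2k^2}\ \ge\ n^2\ln q .
\end{equation}
Then there is an $(n,q^{ks},d)_r$-code over $\F{q^n}$ with
\[
d\ge n-gk+g\qquad\text{and}\qquad\rho\le n-gk .
\]
\end{theorem}

If $1\le k\le s/(9g^2)$, the exponent in (\ref{Eq:CondRate}) is at least $s/9$. The condition then holds for all $q$ as soon as $s$ is large in terms of $g$. Taking $k=\lfloor s/(9g^2)\rfloor$ gives our first corollary.

\begin{corollary}
Fix $q$ and $g\ge2$. For all large multiples $n$ of $g$, there are codes of $n\times n$ matrices over $\F{q}$ with $\rho\le d-g$, whose relative distance is at least $1-1/(9g^2)$ and whose rate tends to $1/(9g^4)$.
\end{corollary}

For $k=1$ and $s=9g^2$, condition (\ref{Eq:CondRate}) reads $q^{g^2}\ge81g^6\ln q$. This holds for all $q$ when $g\ge5$.

\begin{corollary}\label{Cor:Full}
If $n=9g^3$ with $g\ge5$, then $\rho_q(n,n)\le n-g$ for every $q$.
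\end{corollary}

\subsection{The construction}

Put $j=gk$. Condition (\ref{Eq:CondRate}) implies $s\ge8g^2k\ge16j$. Let $\G$ be the Gabidulin code of dimension $k$ over $\F{q^s}$, viewed as a set of $s\times s$ matrices.

We divide $n\times n$ matrices into $g\times g$ blocks of size $s$. The code $\C$ is a list of $q^{ks}$ block upper triangular matrices, chosen as follows.
\begin{itemize}
\item For each $i=1,\dots,g$, the $i$-th diagonal blocks of the codewords run through $\G$ in a uniformly random order.
\item Every block above the diagonal, in every codeword, is uniformly random.
\end{itemize}
All these choices are independent.

The difference of two codewords is block triangular, and each diagonal block has rank at least $s-k+1$. Therefore every outcome satisfies
\[
d\ge g(s-k+1)=n-j+g .
\]
Adding distances in this way is a known device for Ferrers diagram codes \cite{EGRW}. What we have to prove is the covering property.

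\subsection{Proof of the theorem}

Fix a matrix $X$, with diagonal blocks $X_{ii}$. For $0\le i\le g$, let $X^{(i)}$ be the submatrix of $X$ lying in the last $g-i$ block rows and the first $i$ block columns. It is empty for $i=0$ and $i=g$. Subtracting a codeword from $X$ does not change these submatrices. We distinguish three cases.

\paragraph{Case 1: some $X^{(i)}$ has rank at least $j$.}
Condition on all entries of the codewords except those in the first $i$ block rows and the last $g-i$ block columns. By lemma \ref{Lem:Corner}, the $q^{ks}$ codewords cover $X$ independently, each with probability at least $q^{-j^2}$.

\medskip
From now on, every $X^{(i)}$ has rank less than $j$.

\paragraph{Case 2: $\Nul(X_{ii}-f)\ge3j$ for some $i$ and some $f\in\G$.}
Some codeword $c$ has $f$ as its $i$-th diagonal block. Consider the first $i$ block columns of $X-c$.
\begin{itemize}
\item The block rows above the $i$-th have rank at most $(i-1)s$.
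\item The $i$-th block row consists of a part of $X^{(i-1)}$ and of $X_{ii}-f$. Its rank is at most $j+(s-3j)$.
\item The remaining block rows form $X^{(i)}$, of rank at most $j$.
\end{itemize}
These $is$ columns have rank at most $is-j$. Hence $X$ is covered for every outcome of $\C$.

\paragraph{Case 3: $\Nul(X_{ii}-f)<3j$ for all $i$ and all $f\in\G$.}
Let $Z_i\subseteq\F{q}^s$ be the kernel of the part of the $i$-th block column of $X$ which lies below the diagonal block. This part is a submatrix of $X^{(i)}$, so $\dim Z_i\ge s-j+1$. Define
\[
\G_i=\left\{f\in\G\ \middle|\ \dim\left(Z_i\cap\ker(X_{ii}-f)\right)\ge k\right\}.
\]
The space $Z_i$ contains at least $q^{(s-j)k}$ ordered independent $k$-tuples. On each of them, $X_{ii}$ agrees with exactly one $f\in\G$, and this $f$ is in $\G_i$. A given $f$ arises from at most $q^{(3j-1)k}$ tuples. Therefore
\[
|\G_i|\ge q^{(s-4j+1)k}\ge2L,\qquad\text{where } L=q^{(s-4j)k}.
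\]

Reveal the first $L$ codewords one after the other, and let $c$ be the current one. Given the previous codewords, its diagonal blocks $c_{ii}$ are independent, and each is uniform among the words of $\G$ not yet used in its position. At least $L$ words of $\G_i$ are unused. So $c_{ii}\in\G_i$ for all $i$ with probability at least
\begin{equation}\label{Eq:Diag}
\left(L/q^{ks}\right)^g=q^{-4j^2}.
\end{equation}

Suppose that this happens, and reveal the remaining blocks of $c$, one block column at a time from the left. Let $Y_i$ be the matrix formed by the first $i$ block columns of $X-c$. Put $\nu_i=\Nul(Y_i)$ and $\nu_0=0$. We claim that
\begin{equation}\label{Eq:Step}
\text{if }\nu_{i-1}\ge(i-1)k,\text{ then }\nu_i\ge ik\text{ with conditional probability at least }q^{-2jk}.
\end{equation}
Since $\nu_i\ge\nu_{i-1}$, we may assume that $\nu_{i-1}<j$. Let $E$ be the space of column vectors supported on the first $i-1$ block rows, and let
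\[
S=Y_{i-1}\left(\ker X^{(i-1)}\right)\subseteq E .
\]
For $i=1$ both spaces are zero. We have $\dim S\ge(i-1)s-j-\nu_{i-1}$, so $S$ has codimension at most $2j$ in $E$.

Choose independent vectors $u_1,\dots,u_k$ in $Z_i\cap\ker(X_{ii}-c_{ii})$. The $i$-th block column of $X-c$ maps them into $E$. The blocks of $c$ above $c_{ii}$ are uniform, so the images are independent and uniform in $E$. With probability at least $q^{-2jk}$ they all lie in $S$, hence in the column space of $Y_{i-1}$. Then $Y_i$ has $k$ kernel vectors whose last blocks are $u_1,\dots,u_k$. This gives $\nu_i\ge\nu_{i-1}+k$ and proves (\ref{Eq:Step}).

By (\ref{Eq:Diag}) and (\ref{Eq:Step}), each of the first $L$ codewords covers $X$ with conditional probability at least $p=q^{-6j^2}$. As $g\ge2$, we have $4jk\le2j^2$, and therefore
\[
Lp=q^{ks-4jk-6j^2}\ge q^{ks-8j^2}\ge n^2\ln q .
\]

\medskip
The hypothesis of lemma \ref{Lem:Union} holds in all three cases, so some outcome has $\rho\le n-j$. \hfill$\blacksquare$

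\section{Codes of minimum distance at least $n-1$}\label{Sec:Top}

Near the largest possible distance, a different construction reaches the order of magnitude allowed by proposition \ref{Prop:Lower}.

\begin{theorem}\label{Theo:Top}
Let $s$ be a prime and let $n$ be a multiple of $s$ such that
\begin{equation}\label{Eq:CondTop}
q^{\,n-s^2}\ \ge\ 2n^2\ln q .
\end{equation}
Then there is an $(n,q^n,d)_r$-code over $\F{q^n}$ with $d\ge n-1$ and $\rho\le n-s$.
\end{theorem}

For $n=s(s+1)$, condition (\ref{Eq:CondTop}) reads $q^s\ge2s^2(s+1)^2\ln q$. It holds for $q=2$ and $s=17$, and by monotonicity for all $q$ and all $s\ge17$. For this length $n+1<(s+1)^2$, so proposition \ref{Prop:Lower} with $e=n$ shows that the radius is optimal.

\begin{corollary}\label{Cor:Exact}
Let $s\ge17$ be prime and $n=s(s+1)$. For every $q$, there is an $(n,q^n,d)_r$-code over $\F{q^n}$ with $d\ge n-1$ and $\rho=n-s$. No code with at most $q^n$ words has a smaller covering radius, whatever its minimum distance.
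\end{corollary}

\begin{example}
The Gabidulin code with $q^n$ words has $d=n$ and $\rho=n-1$. For $n=30$ and $q\ge5$, theorem \ref{Theo:Top} with $s=5$ gives a code of the same size with $d\ge29$ and $\rho=25$.
\end{example}

The restriction on the length can be removed at the price of a constant factor.

\begin{corollary}\label{Cor:All}
There is an absolute constant $n_0$ such that, for all $q$ and all $n\ge n_0$,
\[
n-\sqrt{2n+1}\ \le\ \rho_q(n,n-1)\ \le\ n-\frac{\sqrt n}{3}.
\]
Consequently $\rho_q(n,n-r)=n-\Theta(\sqrt n)$ for every fixed $r\ge1$.
\end{corollary}

\subsection{The construction}

Write $F=\F{q^n}$, $K=\F{q^s}$ and $h=n/s$. Condition (\ref{Eq:CondTop}) implies $h>s$. Let $\Tr$ be the trace from $F$ to $K$. For each $a\in F$ choose an element $b_a\in F$, and define
\begin{equation}\label{Eq:Code}
c_a(v)=av+\left(\Tr(b_av)\right)^q,\qquad v\in F .
\end{equation}
Trace terms have long been added to a field multiplication in order to construct spreads, see \cite{KW}. Here we accept a loss of $1$ in distance, and in exchange the elements $b_a$ are subject to no constraint.

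\begin{lemma}\label{Lem:Distance}
For any choice of the $b_a$, and for $a\ne a'$, we have $\Nul(c_a-c_{a'})\le1$.
\end{lemma}

\begin{proof}
Put $\alpha=a-a'$ and $\beta=b_a-b_{a'}$. If $\alpha v+\Tr(\beta v)^q=0$, then $z=\alpha v$ lies in $K$. Since $\Tr$ is $K$-linear, the equation becomes
\[
z+\Tr(\beta/\alpha)^q\,z^q=0 .
\]
It has at most $q$ solutions.
\end{proof}

\subsection{Subspaces in general position over the subfield}

Fix an $\F{q}$-linear map $X:F\to F$. The kernel of $X-c_a$ is contained in
\[
N_a=\{v\in F\mid Xv-av\in K\},
\]
an $\F{q}$-subspace of dimension at least $s$ which does not depend on $b_a$. We can use $b_a$ to prescribe the trace term on any vectors which are independent over $K$. We therefore need many such vectors in $N_a$. Consider
\[
T=\{(v,Xv-w)\mid v\in F,\ w\in K\}\subseteq F^2,
\]
which has dimension $n+s$ over $\F{q}$.

\begin{prop}\label{Prop:Key}
Suppose that $s$ is prime, that $h\ge s$, and that $T$ spans $F^2$ over $K$. Then, for all but at most $q^{n-1}$ elements $a\in F$, every $\F{q}$-basis of $N_a$ is linearly independent over $K$.
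\end{prop}

We use the defect form of Rado's theorem \cite{Rado,Per}. Let $(\Lambda_p)_{p\in I}$ be a finite family of finite subsets of a vector space. The largest number of linearly independent vectors that can be chosen from sets $\Lambda_p$ with distinct indices is
\begin{equation}\label{Eq:Rado}
\min_{J\subseteq I}\left(\dim\Big\langle\bigcup_{p\in J}\Lambda_p\Big\rangle+|I\setminus J|\right).
\end{equation}
Its use for computing generic ranks is classical \cite{Lov}. To evaluate the minimum we adapt Hamidoune's argument on the atoms of Cayley graphs \cite{Ham}.

\medskip
\begin{proof}
Let $\mathcal{H}$ be the space of $\F{q}$-linear maps from $T$ to $F$. It has dimension $n+s$ over $F$. For $p\in\Z/n\Z$, define $x_p,y_p\in\mathcal{H}$ by
\[
x_p(v,v')=v^{q^p},\qquad y_p(v,v')={v'}^{\,q^p}.
\]
For $A\subseteq\Z/n\Z$, let $\mathcal{H}_A$ be the $F$-span of the $x_p$ and $y_p$ with $p\in A$, and put
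\[
\delta(A)=\dim_F\mathcal{H}_A-|A| .
\]
Let $H$ be the subgroup of multiples of $s$, which has order $h$. The function $\delta$ has the following properties.
\begin{itemize}
\item It is submodular: $\delta(A\cap B)+\delta(A\cup B)\le\delta(A)+\delta(B)$.
\item It is invariant under translation. Indeed $\varphi\mapsto\varphi^q$ is a semilinear bijection of $\mathcal{H}$ which maps $\mathcal{H}_A$ onto $\mathcal{H}_{A+1}$.
\item $\delta(\Z/n\Z)=s$. Indeed every element of $\mathcal{H}$ extends to $F^2$, where it is the sum of a $q$-polynomial in $v$ and a $q$-polynomial in $v'$.
\item $\delta(H)=h$. Indeed a combination of the $x_p$ and $y_p$ with $p\in H$ is the restriction of a $K$-linear map on $F^2$. If it vanishes on $T$, it vanishes on $F^2$, and its coefficients are zero. So $\dim_F\mathcal{H}_H=2h$.
\end{itemize}

\emph{Step 1: $\delta(A)\ge s$ for every $A\supseteq H$.}
Call a set optimal if it contains $H$ and minimizes $\delta$ among such sets. By submodularity, the intersection of two optimal sets is optimal. So there is an optimal set $A$ contained in all the others.

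For $u\in H$ the set $A+u$ is optimal, hence $A+u=A$. For $p\in A$ it follows that $A-p$ contains $H$, so $A-p$ is optimal as well. Therefore $A\subseteq A-p$, that is, $A+p\subseteq A$. This shows that $A$ is a subgroup containing $H$. The index of $H$ is the prime $s$, so $A=H$ or $A=\Z/n\Z$. The minimum of $\delta$ is thus $\min(h,s)=s$.

\smallskip
\emph{Step 2: a nonzero determinant.}
The quotient $\mathcal{H}/\mathcal{H}_H$ has dimension $n+s-2h$. In this quotient, apply (\ref{Eq:Rado}) to the sets $\Lambda_p=\{x_p,y_p\}$, where $p$ ranges over the complement $I$ of $H$. For $J\subseteq I$ and $A=J\cup H$, the quantity in (\ref{Eq:Rado}) equals
\[
(\dim_F\mathcal{H}_A-2h)+(n-|A|)=\delta(A)+n-2h\ \ge\ n+s-2h .
\]
Hence there are a set $P\subseteq I$ and elements $u_p\in\{x_p,y_p\}$, for $p\in P$, which form a basis of the quotient. Take determinants with respect to this basis, and let
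\[
\Delta(z)=\det\,(y_p-z_px_p)_{p\in P}.
\]
This polynomial has degree at most $1$ in each variable $z_p$. It is nonzero, because one of its coefficients is $\pm\det(u_p)_{p\in P}$.

\smallskip
\emph{Step 3: specialization.}
Since $0\in H$, we may regard $P$ as a subset of $\{1,\dots,n-1\}$. Substitute $z_p=a^{q^p}$. Distinct monomials of $\Delta$ give distinct powers of $a$. The result is therefore a nonzero polynomial in $a^q$, of degree at most $1+q+\dots+q^{n-2}<q^{n-1}$. It vanishes for fewer than $q^{n-1}$ elements $a\in F$.

For any other $a$, the space $\mathcal{H}$ is spanned by $\mathcal{H}_H$ and the maps $y_p-a^{q^p}x_p$. The latter vanish on the subspace $\{(v,av)\mid v\in N_a\}$ of $T$. Every $\F{q}$-linear map on this subspace extends to $T$, and so agrees on the subspace with an element of $\mathcal{H}_H$. In other words, every $\F{q}$-linear map from $N_a$ to $F$ is the restriction of a $K$-linear map on $F$. A $K$-linear map can thus take arbitrary values on an $\F{q}$-basis of $N_a$, which means that this basis is independent over $K$.
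\end{proof}

\subsection{Proof of the theorem}

Choose the $b_a$ independently and uniformly in $F$. By lemma \ref{Lem:Distance}, the maps (\ref{Eq:Code}) always form a code with $q^n$ words and $d\ge n-1$. Fix $X$. We look for a codeword with $\Nul(X-c_a)\ge s$.

\paragraph{Case 1: $T$ does not span $F^2$ over $K$.}
There is a pair $(\lambda,\mu)\ne(0,0)$ in $F^2$ such that
\[
\Tr\left(\lambda v+\mu(Xv-w)\right)=0\qquad\text{for all }v\in F,\ w\in K .
\]
Necessarily $\mu\ne0$. Put $a=-\lambda/\mu$ and take $w=\Tr(b_av)^q$. We obtain
\[
\Tr\left(\mu\,(Xv-c_a(v))\right)=0\qquad\text{for all }v\in F .
\]
The image of $X-c_a$ lies in a $K$-hyperplane of $F$, so $\Nul(X-c_a)\ge s$. This holds for every value of $b_a$.

\paragraph{Case 2: $T$ spans $F^2$ over $K$.}
By proposition \ref{Prop:Key}, for at least $q^n-q^{n-1}\ge q^n/2$ elements $a$, the space $N_a$ contains vectors $v_1,\dots,v_s$ which are independent over $K$. For such an $a$, the vector
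\[
\left(\Tr(b_av_1)^q,\dots,\Tr(b_av_s)^q\right)
\]
is uniform in $K^s$. With probability $q^{-s^2}$ it equals $(Xv_i-av_i)_{1\le i\le s}$, and then $v_1,\dots,v_s$ lie in the kernel of $X-c_a$. These events are independent for different $a$.

\medskip
By (\ref{Eq:CondTop}), lemma \ref{Lem:Union} applies with $L=q^n/2$ and $p=q^{-s^2}$. Some choice of the $b_a$ therefore gives $\rho\le n-s$. \hfill$\blacksquare$

\subsection{Arbitrary lengths}

We now prove corollary \ref{Cor:All}. The lower bound is (\ref{Eq:Intro}). For the upper bound, let $s$ be the largest prime such that $n_1=s(s+1)\le n/2$. By the prime number theorem, $s\sim\sqrt{n/2}$. For large $n$ we have $s\ge17$, and $j=(s+1)/2$ is an integer with $j\ge\sqrt n/3$.

Take the code $\{c_a\}$ of length $n_1$ given by corollary \ref{Cor:Exact}. Since $n_2=n-n_1\ge n_1$, we can assign to the labels $a$ distinct words $e_a$ of the Gabidulin code of dimension $1$ over $\F{q^{n_2}}$. Consider the $q^{n_1}$ matrices
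\[
\begin{pmatrix}c_a&R_a\\ 0&e_a\end{pmatrix},
\]
where the blocks $R_a$ are independent and uniform. Their minimum distance is at least $(n_1-1)+n_2=n-1$.

Divide a matrix $X$ into blocks in the same way. If $\Rk(X_{21})\le j-1$, choose $a$ with $\Nul(X_{11}-c_a)\ge s$. The kernels of $X_{11}-c_a$ and $X_{21}$ meet in dimension at least $s-j+1=j$, so the codeword with label $a$ covers $X$.

If $\Rk(X_{21})\ge j$, lemma \ref{Lem:Corner} shows that the codewords cover $X$ independently, each with probability at least $q^{-j^2}$. As $n_1-j^2\sim3n/8$, we have $q^{n_1-j^2}\ge n^2\ln q$ for all $q$ once $n$ is large. Lemma \ref{Lem:Union} gives a code with $\rho\le n-j$.

The last assertion of the corollary follows from $\rho_q(n,n-r)\le\rho_q(n,n-1)$ and from (\ref{Eq:Intro}). \hfill$\blacksquare$

\section{Conclusion}

We have shown that the estimate $\rho\le d-1$, given both by Gabidulin codes and by the greedy construction, can be improved by any constant within asymptotically good families of square matrices. When $n-d\ge1$ is fixed, it can be improved by an amount of order $\sqrt n$, and the argument which excludes perfect codes shows that this order is the best possible.

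Several questions remain. For $d=n-1$ and the lengths of corollary \ref{Cor:Exact}, the largest value of $n-\rho$ lies between $\lfloor\sqrt n\rfloor$ and $\sqrt{2n+1}$. Raising the lower value would require codes with more than $q^n$ words. For $d=n$, corollary \ref{Cor:Full} only gives a gap of order $n^{1/3}$, whereas (\ref{Eq:Intro}) allows $\sqrt n$.

At a fixed relative distance strictly between $0$ and $1$, inequality (\ref{Eq:Intro}) allows a gap linear in $n$. Theorem \ref{Theo:Rate} gives a constant gap, which is large only when the relative distance is close to $1$. In particular, our bounds do not keep the ratio $\rho/d$ away from $1$ as $n$ grows, and we do not know whether this is possible. Finally, both proofs rely on independent choices for different codewords, so linear or explicit versions would need a further idea.

\end{document}
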